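\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\Ein}{\mathrm{Ein}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Loyalty vs.\ Competition: Sharp Asymptotics for the Doctors' Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study doctor-proposing deferred acceptance with $n$ hospitals, $n+1$ doctors and uniformly random preferences, where a hospital replaces its doctor only by one it ranks more than $k$ positions higher. Ronen, Hess, Belfer, Mauras and Eden (2025) introduced this notion of \emph{loyalty}. They showed that the doctors' expected average rank is $\Omega(\sqrt n/\log n)$ for $\sqrt n\ln n\le k\le n-\sqrt n\ln n$, and asked what happens at low loyalty and during the phase transition near $k=n$.

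We determine this rank up to a factor $1+o(1)$ at every level of loyalty, for every rule that picks the next proposer from the history. In the range above it is asymptotic to $n\sqrt{2\omega(n/k)/(k\ln(n^2/k))}$, where $\omega$ is Buchstab's function. Its order is $n/\sqrt{(k+\log n)\log n}$ for all $k\le n-(1+\eps)\sqrt{n\ln n}$, with $\eps>0$ fixed. It is polylogarithmic if and only if $n-k=O(\sqrt{n\log\log n})$. We also find the limiting distribution of the average rank throughout the transition. Below the transition, our analysis extends to $o(n/\sqrt{k+1})$ extra doctors.
\end{abstract}

\section{Introduction}

The Deferred Acceptance algorithm (DA) of Gale and Shapley~\cite{GS} is the standard way to match doctors to hospitals. Doctors propose in order of preference, and each hospital holds on to its best offer so far. When preferences are uniformly random, the outcome is very sensitive to the sizes of the two sides. With $n$ doctors and $n$ hospitals, the average doctor gets a hospital of rank about $\ln n$~\cite{Wilson,Pittel89}. With one more doctor, this rank rises to about $n/\ln n$~\cite{AKL,Pittel19}. The extra doctor starts a chain of rejections, which stops only when somebody has been turned down everywhere.

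\paragraph{Loyal Hospitals.}
Ronen, Hess, Belfer, Mauras and Eden~\cite{RHBME} asked whether a reluctance to switch partners can cut this chain short. A hospital with \emph{loyalty} $k$ gives up its doctor only for one it ranks more than $k$ positions higher. Their main theorem states that with $n+1$ doctors and $k\in[\sqrt n\ln n,\,n-\sqrt n\ln n]$, the doctors' expected rank is still $\Omega(\sqrt n/\log n)$. They also prove an upper bound of $O(c^2\log n+\sqrt n\log n+c\sqrt n)$ for $k=n/c>\sqrt n$, and show that the rank is $\Theta(\log n)$ for $k>n-\sqrt n$.

In the range of their main theorem, the gap between these bounds is at least of order $\log^2 n$, and it reaches $\sqrt n$ at the lower end. They leave open both the dependence on $k$ at low loyalty and the shape of the phase transition between $n-\sqrt n\ln n$ and $n-\sqrt n$. We close the gap, including the leading constant, and answer both questions.

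\subsection{Our Results}

Let $R$ be the average rank that the matched doctors give their hospitals. Under loyalty, the matching depends on the order in which doctors propose. Our results hold for every rule that chooses the next proposer from the history of the run. Table~\ref{tab} summarizes them for one extra doctor.

\paragraph{Below the Phase Transition.}
Our main result is Theorem~\ref{thm:main}. With one extra doctor, $k\gg\ln n$ and $n-k\gg\sqrt{n\ln n}$, it gives
\begin{equation}\label{eq:headline}
R=(1+o(1))\,n\sqrt{\frac{2\,\omega(n/k)}{k\,\ln(n^2/k)}}
\end{equation}
in probability and in expectation. Here $\omega$ is Buchstab's function, which takes values in $[1/2,1]$. This covers the entire range of the main theorem of~\cite{RHBME}. The rank is asymptotic to $\sqrt{2n/\ln n}$ for all $k\in[n/2,\,n-\sqrt n\ln n]$, and it has order $n^{3/4}/\log n$ at $k=\sqrt n\ln n$.

Theorem~\ref{thm:main} also gives the constants at the two ends of the range of~\eqref{eq:headline}. In particular, loyalty first changes the leading term when $k$ has order $\log n$. The theorem allows $b=o(n/\sqrt{k+1})$ extra doctors, with formulas and ranges that depend on $b$.

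\paragraph{The Phase Transition.}
Theorem~\ref{thm:transition} treats all remaining loyalties, $n-k\le(1+o(1))\sqrt{n\ln n}$, for one extra doctor. It approximates $R$ by an explicit function of a single exponential random variable. It follows that $\E[R]$ is polylogarithmic exactly when $n-k=O(\sqrt{n\ln\ln n})$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Loyalty & $\E[R]$, up to a factor $1+o(1)$ & Limit of $R/\E[R]$\\
\midrule
$k\ll\ln n$ & $n/\ln n$ & $1$\\
$k\sim a\ln n$, $a>0$ & $\xi(a)\,n/\ln n$ & $1$\\
$k\gg\ln n$ and $n-k\gg\sqrt{n\ln n}$ & Eq.~\eqref{eq:headline} & $1$\\
$n-k\sim c\sqrt{n\ln n}$, $c>1$ & $\theta(c\sqrt2)\sqrt{2n/\ln n}$ & $1$\\
$n-k=\lfloor\sqrt{n\ln n}\rfloor$ & $\frac32\sqrt n\,\ln\ln n/\ln^{3/2}n$ & $1$\\
$n-k=\lfloor c\sqrt{n\ln n}\rfloor$, $0<c<1$ & $2n^{c^2/2}/(c^2\ln n)$ & exponential\\
$n-k\le\sqrt{2n\ln\ln n}$ & $\ln n$ & $1$\\
\bottomrule
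\end{tabular}
\caption{The doctors' average rank with $n+1$ doctors. The constants $\xi$ and $\theta$ are defined in Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

\paragraph{Our Approach.}
Let $\Lambda(j)$ be the expected number of doctors whom a hospital would still accept after receiving $j$ proposals. Informally, when every hospital has received about $t$ proposals, an unmatched doctor is unwanted everywhere with probability about $e^{-\Lambda(t)}$. Roughly $t$ doctors are put to this test, and the algorithm stops when $b$ of them have failed it. So $R$ should solve $\Lambda(t)\approx\ln(t/b)$.

The main obstacle to a proof is that an accepted doctor may be displaced later. We handle it by identifying, for a given doctor, hospitals that will accept and keep him no matter when he proposes (Lemma~\ref{lem:trap}).

\subsection{Related Works}

The closest work is~\cite{RHBME}. We take from it the model, the division of a run into a balanced and an unbalanced phase, and the idea of treating heavy doctors separately.

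Without loyalty, Wilson~\cite{Wilson} related balanced markets to coupon collecting. Ashlagi, Kanoria and Leshno~\cite{AKL} discovered the effect of imbalance, and Cai and Thomas~\cite{CT} gave a short proof. Pittel~\cite{Pittel19} proved sharp concentration, so for $k=0$ the convergence in probability in Theorem~\ref{thm:main} is already known. Mauras, Pra{\l}at and Vetta~\cite{MPV} analyze the case $k=0$ up to constants by following the long side's proposals directly. They stop the run when a few hospitals become popular, and show that until then every doctor is wanted somewhere. Section~\ref{sec:tools} refines this strategy.

Other papers also put a threshold on switching. Pittel and Rudov~\cite{PR} estimate the expected number of matchings that are stable under cardinal switching costs. Hamdan~\cite{Hamdan} studies a threshold mechanism that interpolates between deferred and immediate acceptance.

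The offers accepted by one hospital are a discrete version of $\delta$-exceedance records; see Park and Krug~\cite{PK}. To compute $\Lambda$ for small $k$, we use a substitution familiar from random sequential adsorption~\cite{Evans}. For large $k$ we meet the recurrence for permutations without short cycles, whose connection to Buchstab's function is known~\cite{Granville,Petuchovas}.

\subsection{Organization}

Section~\ref{sec:prelims} sets up the model. Section~\ref{sec:tools} bounds the number of proposals that doctors make and hospitals receive. Section~\ref{sec:unbalanced} states and proves the two theorems, and Section~\ref{sec:discussion} lists open questions. The function $\Lambda$ is computed in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelims}

There are $n$ hospitals and $N=n+b$ doctors, where $1\le b=o(n)$. Each agent has an independent, uniformly random ranking of the other side, with rank $1$ the best. The loyalty is $k\in\{0,\dots,n\}$. Both $b$ and $k$ may depend on $n$, and all limits are as $n\to\infty$. We write
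\[
K=k+1,\qquad s=n-k.
\]
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. Such a failure probability is \emph{negligible}. We write $1\pm\delta$ for a factor in $[1-\delta,1+\delta]$, and $x_+$ for $\max(x,0)$.

\paragraph{The Algorithm.}
At each step, a rule selects an unmatched doctor $d$ who has not exhausted his list. He proposes to his favorite hospital $h$ among those he has not tried. The hospital accepts if it is unmatched, or if it holds a doctor $d'$ with $\rank_h(d)\le\rank_h(d')-K$. In the latter case $d'$ becomes unmatched, which also counts as a rejection. The run ends when no doctor can be selected.

Following~\cite{RHBME}, we call this algorithm an \emph{L-DA variant}. For $b=1$ it is their algorithm. At the end all hospitals are matched, and exactly $b$ doctors have been rejected everywhere. If $P$ is the total number of proposals, then
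\[
R=P/n-b.
\]

Time $i$ is the moment after the $i$th proposal. The \emph{history} $\F_i$ records the first $i$ proposals and, for each of them, the hospital's rank for the proposer. The selection rule may be any function of the history. It may also use independent coins, which we fix. We let $\G_i$ record $\F_i$ together with all the doctors' lists. Given either one, the unrevealed parts of the preference lists are independent and uniform.

\paragraph{Loads and Heavy Doctors.}
The \emph{load} $m_h(i)$ is the number of proposals that $h$ has received by time $i$. Let $\sigma_J$ be the last time $i\le P$ at which all loads are at most $J$. Then $\sigma_J\le nJ$. Since $\G_i$ determines the next proposal, $\sigma_J$ is a $\G$-stopping time.

A doctor is \emph{$x$-heavy} once he has been rejected at least $xn$ times. Let $Z_x(i)$ count the $x$-heavy doctors at time $i$. Clearly
\begin{equation}\label{eq:trivial}
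Z_x(i)\le i/(xn).
\end{equation}

\paragraph{Windows.}
Let $\pi_h$ list the ranks of the proposers to $h$ in order of arrival, followed by the ranks of the other doctors in a fixed order of the doctors. Given the doctors' lists, the run can be replayed from $(\pi_h)_h$. So the map from the hospitals' lists to $(\pi_h)_h$ is injective, and by counting it is a bijection. Hence \emph{the $\pi_h$ are independent uniform permutations of $[N]$, and are independent of the doctors' lists.}

A hospital that has seen the first $j$ entries of $\pi_h$ is willing to accept exactly the ranks $1,\dots,w_h(j)$. We call $w_h(j)$ its \emph{window}. The window starts at $N$ and becomes $(r-K)_+$ when rank $r$ is accepted. It never increases, and every rank seen so far exceeds it. Put
\[
\Lambda(j)=\E[w_h(j)].
\]

\subsection{Probabilistic Facts}

We use Chernoff's bound in the following form. If $X$ is a sum of independent $[0,1]$-valued variables and $z>0$, then
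\[
\Pr[|X-\E X|\ge z]\le2\exp\bigl(-z^2/(2\E X+z)\bigr).
\]
In particular, for fixed $\delta>0$, w.o.p.\ $|X-\E X|\le\delta\E X+\ln^2n$.

Call an integer $J=J(n)<N$ \emph{regular} if $\Lambda(J)\ge1$ and w.o.p.\ $w_h(J)\le n^{3/4}$. The second condition holds whenever $J\ge n^{1/3}$, because $\Pr[w_h(J)\ge w]\le(1-w/N)^J$ for $w\in[N]$.

\begin{claim}\label{clm:conc}
Let $J$ be regular and fix $\delta>0$. If $S$ is a set of $\Omega(n)$ hospitals determined by the doctors' lists, then w.o.p.\ $\sum_{h\in S}w_h(J)=(1\pm\delta)|S|\Lambda(J)$.
\end{claim}
\begin{proof}
Truncating the windows at $n^{3/4}$ changes their mean by $o(1)$, and w.o.p.\ changes none of them. Divide by $n^{3/4}$ and apply Chernoff's bound to the resulting sum, whose mean is $\Omega(n^{1/4})$.
\end{proof}

\subsection{Two Special Functions}

Let $\Ein(z)=\int_0^z(1-e^{-u})\,du/u$. Buchstab's function is defined by $u\omega(u)=1$ for $1\le u\le2$ and
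\begin{equation}\label{eq:buchstab}
u\omega(u)=1+\int_1^{u-1}\omega(v)\,dv\qquad(u\ge2).
\end{equation}
It satisfies $1/2\le\omega\le1$ and $\omega(u)\to e^{-\gamma}$ as $u\to\infty$, where $\gamma$ is Euler's constant. Its derivative is bounded and absolutely integrable on $[1,\infty)$. See~\cite[Chapter~III.6]{Tenenbaum}.

\section{Heavy Doctors and Hospital Loads}\label{sec:tools}

This section provides two estimates that hold for every L-DA variant. The first says that doctors are unlikely to go far down their lists while the loads are small. The second says that the loads are nearly equal if few doctors have gone far down their lists.

\paragraph{Heavy Doctors.}

\begin{lemma}\label{lem:heavy}
Let $J$ be regular and let $\zeta\le\sigma_J$ be a $\G$-stopping time. For fixed $0<x<y\le1$ and $\delta\in(0,1)$,
\[
\E[Z_y(\zeta)]\le e^{-(1-\delta)(y-x)\Lambda(J)}\,\E[Z_x(\zeta)]+o(1).
\]
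\end{lemma}

The proof rests on the following bound for a single doctor.

\begin{lemma}\label{lem:trap}
Let $J<N$, let $\tau\le\sigma_J$ be a $\G$-stopping time, and let $d$ be a doctor. Let $S$ be a $\G_\tau$-measurable set of hospitals that $d$ has not tried by time $\tau$. Then
\[
\Pr[\text{every $h\in S$ rejects $d$ by time $\sigma_J$}\mid\G_\tau]\le\exp\Bigl(-\frac1N\,\E\Bigl[\sum_{h\in S}w_h(J)\Bigm|\G_\tau\Bigr]\Bigr).
\]
\end{lemma}
\begin{proof}
Condition on $\G_\tau$. For $h\in S$, obtain $\tilde\pi_h$ from $\pi_h$ by moving the entry $r_h=\rank_h(d)$ to position $J+1$, keeping the other entries in order. For $h\notin S$, let $\tilde\pi_h=\pi_h$. The first $m_h(\tau)\le J$ entries do not move.

The run can be replayed from $(\tilde\pi_h)_h$ as well. So we have an injection from the profiles of hospital lists consistent with $\G_\tau$ to the tuples of permutations that extend the revealed prefixes. Both sets have size $\prod_h(N-m_h(\tau))!$. Hence the $\tilde\pi_h$ are conditionally independent and have the same conditional laws as the $\pi_h$.

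Let $\tilde w_h$ be the window after the first $J$ entries of $\tilde\pi_h$. Call $h\in S$ a \emph{trap} if $r_h\le\tilde w_h$. None of the ranks $1,\dots,\tilde w_h$ occurs among those $J$ entries. Therefore $h$ is a trap with conditional probability $\E[w_h(J)\mid\G_\tau]/(N-J)$, independently of the other hospitals.

Suppose that $h$ is a trap and that $d$ is its $j$th proposer, where $j\le J$. The first $j-1$ entries of $\pi_h$ and $\tilde\pi_h$ agree, so $d$ faces a window of at least $\tilde w_h\ge r_h$ and is accepted. Proposers $j+1,\dots,J$ have ranks among the first $J$ entries of $\tilde\pi_h$. These exceed $\tilde w_h\ge r_h$, so none of them displaces $d$. Thus no trap rejects $d$ by time $\sigma_J$. The probability that there is no trap is at most the stated bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Fix a doctor $d$. Let $\tau_d$ be the time at which he becomes $x$-heavy, or $\infty$ if he never does, and put $\tau=\min(\tau_d,\zeta)$. Let $S$ consist of the hospitals in positions $\lceil xn\rceil+1,\dots,\lceil yn\rceil$ of his list. He has tried none of them by time $\tau$.

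Let $X=\sum_{h\in S}w_h(J)$. By Claim~\ref{clm:conc}, the event $B=\{X<(1-\delta/2)(y-x)N\Lambda(J)\}$ has negligible probability. By Markov's inequality, w.o.p.\ $\Pr[B\mid\G_\tau]\le\delta/2$, and in that case $\E[X\mid\G_\tau]\ge(1-\delta)(y-x)N\Lambda(J)$.

For $d$ to be $y$-heavy at time $\zeta$, the $\G_\tau$-measurable event $\{\tau_d\le\zeta\}$ must occur, and all of $S$ must reject him by time $\sigma_J$. By Lemma~\ref{lem:trap}, this has probability at most $e^{-(1-\delta)(y-x)\Lambda(J)}\Pr[\tau_d\le\zeta]$ plus a negligible term. Now sum over $d$.
\end{proof}

\paragraph{Hospital Loads.}

\begin{lemma}\label{lem:load}
Fix $\eta\in(0,1/2]$. W.o.p., for all hospitals $h$ and all $i\le P$,
\begin{gather}
|m_h(i)-i/n|\le3\eta\,i/n+Z_\eta(i)+\ln^2n,\label{eq:fine}\\
i/(3n)-\ln^2n\le m_h(i)\le5i/n+\ln^2n.\label{eq:crude}
\end{gather}
\end{lemma}
\begin{proof}
Here we condition only on the histories $\F_i$. A proposer who is not $\eta$-heavy chooses $h$ with probability at most $1/((1-\eta)n)\le(1+2\eta)/n$. By stochastic domination and Chernoff's bound, w.o.p.\ such proposers contribute at most $(1+3\eta)i/n+\ln^2n$ to $m_h(i)$. The other proposers contribute at most $Z_\eta(i)$. This is the upper bound in~\eqref{eq:fine}. With $\eta=1/2$ and~\eqref{eq:trivial}, it gives the upper bound in~\eqref{eq:crude}.

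Call a step \emph{open} if its proposer has not yet tried $h$, and let $U$ count the open steps up to time $i$. An open step goes to $h$ with probability at least $1/n$. Chernoff's bound and a union bound over the values of $U$ show that w.o.p.
\[
m_h(i)\ge(1-\eta)U/n-\ln^2n.
\]
The steps that are not open are made by the $m_h(i)$ doctors who have tried $h$. Each of them makes at most $n$ such steps, and at most $\eta n$ if he is not $\eta$-heavy at time $i$. Hence $U\ge i-\eta n\,m_h(i)-nZ_\eta(i)$. Substituting and using $(1-\eta)/(1+\eta)\ge1-2\eta$ gives the lower bound in~\eqref{eq:fine}. Substituting $U\ge i-n\,m_h(i)$ with $\eta=1/2$ gives the lower bound in~\eqref{eq:crude}. Finally, take a union bound over $h$ and $i\le nN$.
\end{proof}

\section{Unbalanced Market}\label{sec:unbalanced}

We split the analysis according to the size of $s=n-k$. For $b=1$, every sequence of loyalties has a subsequence that satisfies the hypotheses of Theorem~\ref{thm:main} or those of Theorem~\ref{thm:transition}. In this sense the two theorems cover all $k$.

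\subsection{Loyalty Below the Phase Transition}

\begin{theorem}\label{thm:main}
Suppose that $L:=\ln\dfrac{n}{b\sqrt{k+1}}\to\infty$ and that one of the following cases holds.
\begin{enumerate}
\item[(i)] $k/L\to a\in[0,\infty)$. Put $t=\xi n/L$, where $\xi=\xi(a)>0$ solves $\xi e^{\Ein(a\xi)}=1$.
\item[(ii)] $k/L\to\infty$ and $s/\sqrt{nL}\to\infty$. Put $t=n\sqrt{\omega(n/k)/(kL)}$.
\item[(iii)] $s/\sqrt{nL}\to c\in(\sqrt2,\infty)$. Put $t=\theta\sqrt{n/L}$, where $\theta=\theta(c)>0$ solves $\int_0^cze^{-\theta z}\,dz=1$.
\end{enumerate}
Then every L-DA variant satisfies $\E|R-t|=o(t)$. In particular, $\E[R]\sim t$ and $R/t\to1$ in probability.
\end{theorem}

By monotonicity, both equations have a unique positive solution. In all three cases,
\begin{equation}\label{eq:scale}
n^{2/5}\le t=o(n)\qquad\text{and}\qquad\ln(t/b)=L+O(\ln L).
\end{equation}
In particular $b=o(t)$. The cases enter the rest of the proof only through the next lemma, which concerns a single hospital and is proved in Appendix~\ref{app}.

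\begin{lemma}\label{lem:window}
In each case there is a continuous, strictly decreasing function $\phi:(0,\infty)\to(0,\infty)$ with $\phi(1)=1$ such that $\Lambda(\lfloor xt\rfloor)/L\to\phi(x)$ for every fixed $x>0$.
\end{lemma}

Consequently $\lfloor xt\rfloor$ is regular for every fixed $x>0$. We first show that all hospitals reach this load at nearly the same time.

\begin{lemma}\label{lem:sync}
Fix $x,\eps>0$ and let $J=\lfloor xt\rfloor$. With probability $1-o(1)$, either $\sigma_J=P$, or $\sigma_J/n$ and all loads at time $\sigma_J$ are at least $(x-\eps)t$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,1/2]$. By Lemma~\ref{lem:heavy} and~\eqref{eq:trivial},
\[
\E[Z_\eta(\sigma_J)]\le e^{-\eta\Lambda(J)/4}\cdot2J/\eta+o(1)=o(J).
\]
So by~\eqref{eq:fine}, with probability $1-o(1)$ every load at time $\sigma_J$ is within $4\eta J$ of $\sigma_J/n$. If $\sigma_J<P$, then one of these loads equals $J$. In that case $\sigma_J/n$ and all the loads are at least $(1-8\eta)J$. Choose $\eta$ small enough.
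\end{proof}

\paragraph{An Upper Bound.}
Once all loads exceed $t$ by a constant factor, the run ends quickly.

\begin{lemma}\label{lem:upper}
Fix $x>1$ and $\eps>0$, and let $i_0=O(nt)$ be a deterministic time. The probability that $P>i_0+n\lceil\eps t\rceil$ and all loads at time $i_0$ are at least $xt$ is negligible.
\end{lemma}
\begin{proof}
Choose $\phi(x)<\beta<\beta'<1$, and let $u_h$ be the window of $h$ at time $i_0$. If all loads are at least $xt$, then $u_h\le w_h(\lfloor xt\rfloor)$. By regularity, Claim~\ref{clm:conc} and~\eqref{eq:crude}, it therefore suffices to consider a history $\F_{i_0}$ in which
\[
\max_hu_h\le n^{3/4},\qquad\sum_hu_h\le\beta nL,\qquad\max_hm_h(i_0)=O(t).
\]
Condition on such a history and put $r=\lceil\eps t\rceil$. If $P>i_0+nr$, then at least $r$ distinct doctors propose after time $i_0$.

When each of the first $r$ such doctors is first selected, reveal his rank at every hospital. Call him \emph{doomed} if his rank exceeds $u_h$ at every hospital $h$ that he has not tried. Before this revelation only $O(t)=o(n)$ ranks are known at each hospital. His rank at an untried hospital is uniform among the unknown ones, independently across hospitals. So, given everything revealed earlier, he is doomed with probability at least
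\[
\prod_h\Bigl(1-\frac{u_h}{N-O(t)}\Bigr)\ge e^{-\beta'L}.
\]

Windows never increase, so a doomed doctor ends unmatched. At most $b$ doctors can therefore be doomed, and
\[
\Pr[P>i_0+nr\mid\F_{i_0}]\le\Pr[\Bin(r,e^{-\beta'L})\le b].
\]
By~\eqref{eq:scale}, the binomial has mean $b(t/b)^{1-\beta'+o(1)}$. This exceeds both $2b$ and a fixed positive power of $n$, so Chernoff's bound completes the proof.
\end{proof}

\paragraph{A Lower Bound.}

\begin{lemma}\label{lem:lower}
For fixed $\eps\in(0,1/2)$, we have $P\ge(1-2\eps)nt$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Let $J=\lfloor(1-\eps)t\rfloor$, and choose $\eta\in(0,1)$ with $(1-\eta)^2\phi(1-\eps)>1$. If $\sigma_J=P$, then $Z_1(\sigma_J)=b$. By Markov's inequality, Lemma~\ref{lem:heavy} and~\eqref{eq:trivial},
\[
\Pr[\sigma_J=P]\le\frac{J}{\eta b}\,e^{-(1-\eta)^2\Lambda(J)}+o(1).
\]
This tends to zero by~\eqref{eq:scale} and Lemma~\ref{lem:window}. The claim now follows from Lemma~\ref{lem:sync}.
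\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\eps>0$ and let $J=\lfloor(1+2\eps)t\rfloor$. If $P>nJ$, then $\sigma_J\le nJ<P$. By Lemma~\ref{lem:sync}, outside an event of probability $o(1)$, all loads at time $nJ$ are then at least $(1+\eps)t$. Lemma~\ref{lem:upper} gives $P\le(1+4\eps)nt$ with probability $1-o(1)$. Together with Lemma~\ref{lem:lower}, this shows that $P/(nt)\to1$ in probability.

Next take $i_0=n\lceil7t\rceil$. By~\eqref{eq:crude}, w.o.p.\ either $P\le i_0$ or all loads at time $i_0$ exceed $2t$. Lemma~\ref{lem:upper} then shows that w.o.p.\ $P\le9nt$. Since $P\le nN$ always, the convergence also holds in mean. Finally, $R=P/n-b$ and $b=o(t)$.
\end{proof}

\begin{corollary}\label{cor:order}
Let $b=1$ and fix $\eps>0$. Uniformly over all L-DA variants and $0\le k\le n-(1+\eps)\sqrt{n\ln n}$,
\[
\E[R]=\Theta\biggl(\frac{n}{\sqrt{(k+\ln n)\ln n}}\biggr).
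\]
\end{corollary}
\begin{proof}
Here $L=\Theta(\ln n)$, and $L\sim\frac12\ln n$ if $k\sim n$. So every sequence of such loyalties has a subsequence in one of the cases (i)--(iii). In each case $t$ has the stated order.
\end{proof}

\subsection{Loyalty $\ge n-(1+o(1))\sqrt{n\ln n}$}

Throughout this subsection $b=1$. Define
\[
\lambda=\frac{s^2}{2n},\qquad\alpha=\frac{2s}{3n},\qquad g(x)=\frac1\alpha\ln\bigl(1+\alpha e^\lambda x\bigr),
\]
with $g(x)=x$ if $s=0$.

\begin{theorem}\label{thm:transition}
Let $b=1$ and $0\le s\le(1+o(1))\sqrt{n\ln n}$. The run of any L-DA variant can be coupled with an exponential random variable $\cE$ of mean $1$ so that
\[
\E|R-R^*|=o(\E[R^*]),\qquad\text{where}\quad R^*=\ln n+\frac{g(\cE)}{1+\lambda}.
\]
\end{theorem}

The function $g$ is increasing and concave, with $g(0)=0$. Hence
\begin{equation}\label{eq:g}
g(x)\le(1+x)g(1),\qquad g(1)/e\le\E[g(\cE)]\le g(1),\qquad\tfrac12\min(e^\lambda,1/\alpha)\le g(1)\le e^\lambda.
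\end{equation}

Let $P_0$ be the first time at which all hospitals are matched. As in~\cite{RHBME}, we call the run up to $P_0$ the \emph{balanced phase}, and the rest the \emph{unbalanced phase}. They account for the two terms of $R^*$.

\paragraph{The Balanced Phase.}
Let $T$ be the first time at which only $u=\lceil\ln^3n\rceil$ hospitals are unmatched.

\begin{lemma}\label{lem:balanced}
We have $\E|P_0-n\ln n|=o(n\ln n)$ and $\E[P_0-T]=O(n\ln\ln n)$. W.o.p., $P_0\le n\ln^2n$ and no doctor makes more than $n/\ln n$ proposals by time $T$.
\end{lemma}
\begin{proof}
Each proposal goes to any given unmatched hospital with probability at least $1/n$. Writing $H_j$ for the harmonic numbers, we get $\E[P_0]\le nH_n$, $\E[P_0-T]\le nH_u$ and $\Pr[P_0>i]\le ne^{-i/n}$.

Before time $T$, each proposal has probability at least $(u/n)(K/N)\ge u/(2n)$ of reaching an unmatched hospital that ranks the proposer in its top $K$. After such a proposal the doctor never proposes again. So a given doctor exceeds $n/\ln n$ proposals by time $T$ with probability $e^{-\Omega(\ln^2n)}$.

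Put $n'=n-n/\ln n$. If $j$ hospitals are unmatched and the proposer has made at most $n/\ln n$ proposals, he hits one of them with probability at most $j/n'$. So we can couple $T$ to be w.o.p.\ at least a sum of independent geometric variables with parameters $j/n'$, for $u<j\le n'$. This sum has mean $(1-o(1))n\ln n$ and variance $O(n^2)$. By Chebyshev's inequality, $\E(n\ln n-P_0)_+=o(n\ln n)$. Together with $\E[P_0]\le nH_n$, this proves the first claim.
\end{proof}

If $s=0$, then $P\le P_0+n$ and the theorem follows, so assume $s\ge1$. Let $v_h=w_h(1)$. It takes each of the values $1,\dots,s$ with probability $1/N$, and is zero otherwise. Since $s\le K$, a second acceptance reduces the window to zero. Let $A$ be the set of hospitals whose window is nonzero at time $P_0$. Each $h\in A$ still holds its first proposer and has window $v_h$.

\begin{lemma}\label{lem:state}
At time $P_0$, properties (a)--(c) hold w.o.p., and (d) holds with probability $1-O(n^{-1/5})$.
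\begin{enumerate}
\item[(a)] All loads are at most $J_0=\lceil6\ln^2n\rceil$.
\item[(b)] $\sum_{h\in A}(v_h/s)^j=s/(j+1)+O(n^{1/3})$ for $j=0,1,2$.
\item[(c)] Every doctor who has made at most $n^{3/4}$ proposals has tried at most $n^{1/3}$ hospitals of $A$.
\item[(d)] Every doctor held by a hospital of $A$ has made at most $n^{3/4}$ proposals.
\end{enumerate}
\end{lemma}
\begin{proof}
Property (a) follows from~\eqref{eq:crude} and Lemma~\ref{lem:balanced}.

Chernoff's bound gives (b) with $\{h:v_h>0\}$ in place of $A$. Under (a), a hospital in this set but not in $A$ has $v_h>0$ and $w_h(J_0)=0$. These events are independent across hospitals, and each has probability at most $(s/N)(J_0s/n)=O(\ln^3n/n)$. So w.o.p.\ fewer than $n^{1/3}$ of them occur, which proves (b).

Among a doctor's top $\lfloor n^{3/4}\rfloor$ hospitals, the number with $v_h>0$ is binomial with mean at most $n^{1/4+o(1)}$. This gives (c).

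For (d), define a doctor's \emph{test} as the first proposal he makes to an unmatched hospital outside his top $\lfloor n^{3/4}\rfloor$. If that hospital ranks him in its top $K$, he stays there and the hospital is not in $A$. So (d) can fail only if some test has rank greater than $K$. Each test does so with conditional probability $s/N$. The first $n\ln^2n$ steps contain at most $n^{1/4}\ln^2n$ tests. Hence (d) fails with probability at most $n^{-1/4+o(1)}$.
\end{proof}

\paragraph{The Unbalanced Phase.}
This phase consists of \emph{episodes} $0,1,\dots,M$. In episode $\ell$, the unique unmatched doctor $d_\ell$ proposes until he is accepted or has exhausted his list. In the latter case the episode is the last one. In the former case he stays with the accepting hospital for good, and the doctor he displaces is $d_{\ell+1}$. Thus the $d_\ell$ are distinct, and $d_\ell$ makes no proposal between time $P_0$ and his episode.

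Let $A_\ell\subseteq A$ be the set of hospitals with a nonzero window at the start of episode $\ell$, so that $|A\setminus A_\ell|=\ell$. Let $A'_\ell$ consist of those members of $A_\ell$ that $d_\ell$ has not tried. Put
\[
W_\ell=\frac1n\sum_{h\in A_\ell}v_h.
\]
Under (b), $W_\ell\le W_0=\lambda+o(1)$. Let $q_\ell$ be the probability that episode $\ell$ is the last, given the history at its start.

\begin{lemma}\label{lem:episode}
Assume (a)--(c) and condition on the history at the start of episode $\ell$. Then $q_\ell\ge e^{-W_\ell-o(1)}$. If also (d) holds and $\ell\ge1$, put $I_\ell=\int_0^1e^{-zW_\ell}dz$. Then:
\begin{enumerate}
\item $q_\ell=e^{-W_\ell+o(1)}$.
\item Each $h\in A'_\ell$ is the accepting hospital with probability $(1+o(1))I_\ell v_h/n$.
\item The expected number of proposals in the episode is $(1+o(1))nI_\ell$.
\end{enumerate}
The error terms are uniform in $\ell$, $h$ and the history.
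\end{lemma}
\begin{proof}
The current loads $m_h$ are at most $J_0+|A|=O(n^{0.51})$. The hospitals $h\in A'_\ell$ are willing to accept $d_\ell$ independently, with probabilities
\[
p_h=\frac{v_h}{N-m_h}=(1+O(n^{-0.49}))\frac{v_h}{n}=O(n^{-0.49}).
\]
Put $p_h=0$ for all other $h$, and let $Q(z)=\prod_h(1-zp_h)$. Then $q_\ell=Q(1)$. As $W_\ell=O(\ln n)$, we have $Q(z)\ge e^{-zW_\ell-o(1)}$ uniformly on $[0,1]$.

Now let $\ell\ge1$ and assume (d). By (c), the hospitals in $A_\ell\setminus A'_\ell$ contribute at most $n^{1/3}s/n=o(1)$ to $W_\ell$. So $Q(z)=e^{-zW_\ell+o(1)}$, which gives the first claim.

Order the $n-O(n^{3/4})$ hospitals that $d_\ell$ has not tried by independent uniform labels in $[0,1]$. He reaches a given one of them, $h$, with probability
\[
\int_0^1\frac{Q(z)}{1-zp_h}\,dz=(1+o(1))I_\ell.
\]
Multiplying by $p_h$ gives the second claim, and summing over $h$ gives the third.
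\end{proof}

We now construct the coupling. Let $\rho_\ell=-\ln(1-q_\ell)\in[0,\infty]$, and draw $\cE$ independently of the balanced phase. When episode $\ell$ starts, declare it to be the last if $\cE<\rho_0+\dots+\rho_\ell$. Then sample the episode from its law conditioned on this decision. Since $\cE$ is memoryless, the run has the correct law. By construction,
\begin{equation}\label{eq:clock}
\rho_0+\dots+\rho_{M-1}\le\cE<\rho_0+\dots+\rho_M.
\end{equation}
Under (a)--(c) we have $\rho_\ell\ge q_\ell\ge e^{-\lambda}/2$, and so
\begin{equation}\label{eq:Mcrude}
M\le\min(2e^\lambda\cE,\,|A|).
\end{equation}

Episode $0$ needs its own argument, because $d_0$ may have used up much of his list in the balanced phase.

\begin{lemma}\label{lem:first}
If $\lambda\ge\frac12\ln\ln n$, then $\rho_0\to0$ in probability.
\end{lemma}
\begin{proof}
Since $\E[q_0]=\Pr[M=0]$, it suffices to show that this probability tends to zero. Let $J=J_0+1$. We have $w_h(J)\le s$ and $\Lambda(J)\ge(1-Js/n)\E[v_h]=(1-o(1))\lambda$, so $J$ is regular.

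Put $\zeta=\min(\sigma_J,P_0+n)$. By Lemma~\ref{lem:balanced}, w.o.p.\ every $\frac12$-heavy doctor has made at least $n/3$ proposals after time $T$. Hence
\[
\E[Z_{1/2}(\zeta)]\le3\,\E[P_0+n-T]/n+o(1)=O(\ln\ln n).
\]
If (a) holds and $M=0$, then $\zeta=P$ and $Z_1(\zeta)=1$. Lemma~\ref{lem:heavy} therefore gives $\Pr[M=0]\le O(e^{-\lambda/3}\ln\ln n)+o(1)=o(1)$.
\end{proof}

\begin{lemma}\label{lem:length}
If $\lambda\ge\frac12\ln\ln n$, then $\E\bigl|(P-P_0)/n-g(\cE)/\lambda\bigr|=o(g(1)/\lambda)$.
\end{lemma}
\begin{proof}
Fix $\eps\in(0,1/10)$. Note that $s\ge\sqrt n$ and $\alpha s=4\lambda/3$.

\emph{The decrease of $W_\ell$.} Assume (a)--(d) and let $1\le\ell\le\eps s$. Condition on the history at the start of episode $\ell$, and on this episode not being the last. By Lemma~\ref{lem:episode}, the mean of $W_\ell-W_{\ell+1}$ is
\[
(1+o(1))\frac{\sum_{h\in A'_\ell}v_h^2}{n\sum_{h\in A'_\ell}v_h}=(1\pm4\eps)\alpha.
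\]
Here we used (b) and $|A\setminus A'_\ell|\le\eps s+n^{1/3}$. Every decrement, including that of episode $0$, lies in $[0,s/n]$. By Azuma's inequality, w.o.p.\ the partial sums of the centered decrements are all $O(s^{3/2}\ln n/n)=o(1)$.

Let $M'=\min(M,\lfloor\eps s\rfloor)$. We conclude that outside an event $B$ of probability $O(n^{-1/5})$, properties (a)--(d) hold, $\cE\le\ln^2n$, and
\begin{equation}\label{eq:W}
W_\ell=\lambda-(1\pm4\eps)\alpha\ell+o(1)\qquad\text{for all }\ell\le M'.
\end{equation}
In particular $W_\ell=(1\pm2\eps)\lambda\to\infty$, so $\rho_\ell=(1+o(1))e^{-W_\ell}$ for $1\le\ell\le M'$. Also $\rho_0\ge(1-o(1))e^{-\lambda}$.

\emph{The number of episodes.} Work outside $B$. The inverse of $g$ is $g^{-1}(x)=\int_0^xe^{-\lambda+\alpha z}dz$. Since $\alpha\to0$, we may compare sums with integrals, and \eqref{eq:clock} and~\eqref{eq:W} give
\[
\cE\ge(1-o(1))\int_0^{M'}e^{-\lambda+(1-4\eps)\alpha z}dz\ge g^{-1}\bigl((1-4\eps)M'\bigr).
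\]
So $M'\le2g(\ln^2n)$. The quantity $\alpha g(\ln^2n)=\ln(1+\alpha e^\lambda\ln^2n)$ is $o(1)$ if $\lambda\le\frac13\ln n$. It is always $o(\ln n)$, because $\lambda\le(\frac12+o(1))\ln n$. In either case it is $o(\lambda)=o(\alpha s)$. Hence $M'=o(s)$, and therefore $M'=M$.

The right inequality in~\eqref{eq:clock} now gives $\cE-\rho_0\le g^{-1}((1+4\eps)M)$ in the same way. By concavity of $g$, outside $B$ we have
\[
\frac{(1-\rho_0/\cE)_+\,g(\cE)}{1+4\eps}\le M\le\frac{g(\cE)}{1-4\eps}.
\]
By~\eqref{eq:g}, Lemma~\ref{lem:first} and the Cauchy--Schwarz inequality, $\E[\min(1,\rho_0/\cE)\,g(\cE)]=o(g(1))$.

It remains to account for $B$. By~\eqref{eq:Mcrude}, w.o.p.\ $M\le\min(2e^\lambda\ln^2n,2s)$. Since $s=O(\ln n/\alpha)$, \eqref{eq:g} shows that w.o.p.\ $M+1+g(\cE)=O(g(1)\ln^2n)$. Moreover $M\le n$ and $g(\cE)\le(1+\cE)g(1)$ always. Hence
\begin{equation}\label{eq:bad}
\E[(M+1+g(\cE))\mathbf 1_B]=o(g(1)/\lambda).
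\end{equation}
Altogether, $\E|M-g(\cE)|=O(\eps)g(1)$ for large $n$. In particular $\E[M]=O(g(1))$.

\emph{The number of proposals.} Let $X_\ell\le n$ be the number of proposals in episode $\ell$, and let $\bar X_\ell$ be its mean given the history at the start of the episode. Martingale differences are orthogonal, so
\[
\E\Bigl[\Bigl(\sum_{\ell\le M}(X_\ell-\bar X_\ell)\Bigr)^2\Bigr]\le n^2\,\E[M+1]=O(n^2g(1)).
\]
By~\eqref{eq:g}, $g(1)/\lambda^2\to\infty$. So $P-P_0=\sum_{\ell\le M}X_\ell$ differs from $\sum_{\ell\le M}\bar X_\ell$ by $o(ng(1)/\lambda)$ in mean absolute value.

Outside $B$, Lemma~\ref{lem:episode} and~\eqref{eq:W} give $\sum_{\ell\le M}\bar X_\ell=(1+O(\eps))nM/\lambda+O(n)$. On $B$ the sum is at most $n(M+1)$, and~\eqref{eq:bad} applies. The expectation in the lemma is therefore $O(\eps)g(1)/\lambda$ for large $n$. Since $\eps$ was arbitrary, the lemma follows.
\end{proof}

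\begin{proof}[Proof of Theorem~\ref{thm:transition}]
We have $R=P_0/n+(P-P_0)/n-1$, and Lemma~\ref{lem:balanced} handles the first term. If $\lambda\ge\frac12\ln\ln n$, apply Lemma~\ref{lem:length} and~\eqref{eq:g}. Otherwise $e^\lambda\le\sqrt{\ln n}$. In that case $\E[g(\cE)]=o(\ln n)$, and~\eqref{eq:Mcrude} gives $\E[P-P_0]/n\le\E[M+1]=o(\ln n)$.
\end{proof}

The last three rows of Table~\ref{tab} follow by substitution. If $s=\lfloor c\sqrt{n\ln n}\rfloor$, then $e^\lambda\sim n^{c^2/2}$. For $c<1$, and for smaller $s$, we have $\alpha e^\lambda\to0$, so $e^{-\lambda}g(\cE)\to\cE$ in mean. For $c=1$ we have $\alpha e^\lambda\sim\frac23\sqrt{\ln n}$, so $\alpha g(\cE)/\ln\ln n\to\frac12$ in mean. We can also say how much loyalty is needed to offset the competition.

\begin{corollary}
Let $b=1$. For every L-DA variant and every sequence $k=k(n)\in\{0,\dots,n\}$:
\begin{enumerate}
\item $\E[R]=O(\log n)$ if and only if $(n-k)^2/(2n)\le\ln\ln n+\ln\ln\ln n+O(1)$.
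\item $\E[R]\le(\log n)^{O(1)}$ if and only if $n-k=O(\sqrt{n\ln\ln n})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Along a subsequence covered by Corollary~\ref{cor:order}, all four conditions fail. If there is no such subsequence, Theorem~\ref{thm:transition} applies and $\E[R]=\Theta(\ln n+g(1)/(1+\lambda))$. Since $1/\alpha\ge n^{1/2-o(1)}$, by~\eqref{eq:g} the two bounds on $\E[R]$ are equivalent to the same bounds on $e^\lambda/(1+\lambda)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

With one extra doctor, loyalty acts on two very different scales. It starts to help at $k\approx\log n$, and $k=n^\eps$ already improves the doctors' rank by a polynomial factor. Raising $k$ from $n/2$ to $n-\sqrt n\ln n$ then has no effect on the leading term. The final drop to logarithmic rank happens within $O(\sqrt{n\ln n})$ of full loyalty. At no level of loyalty can a history-based order of proposals change the leading term.

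Our results are asymptotic, and we give no rates of convergence. Two regimes with several extra doctors also remain open: the phase transition for $b>1$, and imbalances $b=\Omega(n/\sqrt{k+1})$. It would be interesting to know whether the order of proposals matters there.

\begin{thebibliography}{99}

\bibitem{AKL} I.~Ashlagi, Y.~Kanoria and J.~D. Leshno. Unbalanced random matching markets: The stark effect of competition. \emph{Journal of Political Economy}, 125(1):69--98, 2017.

\bibitem{CT} L.~Cai and C.~Thomas. The short-side advantage in random matching markets. arXiv:1910.04406.

\bibitem{Evans} J.~W. Evans. Random and cooperative sequential adsorption. \emph{Reviews of Modern Physics}, 65:1281--1329, 1993.

\bibitem{GS} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem{Granville} A.~Granville. Cycle lengths in a permutation are typically Poisson. \emph{Electronic Journal of Combinatorics}, 13:R107, 2006.

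\bibitem{Hamdan} A.~Hamdan. Very justified envy. arXiv:2609.07682, 2026.

\bibitem{MPV} S.~Mauras, P.~Pra{\l}at and A.~Vetta. A direct proof of the short-side advantage in random matching markets. arXiv:2501.05574, 2025.

\bibitem{PK} S.-C. Park and J.~Krug. $\delta$-exceedance records and random adaptive walks. arXiv:1603.05102, 2016.

\bibitem{Petuchovas} R.~Petuchovas. Asymptotic estimates for the number of permutations without short cycles. \emph{Australasian Journal of Combinatorics}, 72(1):1--18, 2018.

\bibitem{Pittel89} B.~Pittel. The average number of stable matchings. \emph{SIAM Journal on Discrete Mathematics}, 2(4):530--549, 1989.

\bibitem{Pittel19} B.~Pittel. On likely solutions of the stable matching problem with unequal numbers of men and women. \emph{Mathematics of Operations Research}, 44:122--146, 2019.

\bibitem{PR} B.~Pittel and K.~Rudov. Stable matchings with switching costs. arXiv:2507.14362, 2025.

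\bibitem{RHBME} A.~Ronen, J.~E. Hess, Y.~Belfer, S.~Mauras and A.~Eden. Stable marriage: Loyalty vs.\ competition. arXiv:2501.18442, 2025.

\bibitem{Tenenbaum} G.~Tenenbaum. \emph{Introduction to Analytic and Probabilistic Number Theory}. Third edition, American Mathematical Society, 2015.

\bibitem{Wilson} L.~B. Wilson. An analysis of the stable marriage assignment algorithm. \emph{BIT}, 12:569--575, 1972.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:window}}\label{app}

We prove the lemma with
\[
\text{(i)}\ \ \phi(x)=\frac{e^{-\Ein(a\xi x)}}{\xi x},\qquad\text{(ii)}\ \ \phi(x)=\frac1{x^2},\qquad\text{(iii)}\ \ \phi(x)=\int_0^cze^{-\theta xz}\,dz.
\]
Each of these is positive, continuous and strictly decreasing, with $\phi(1)=1$.

\paragraph{Continuous Time.}
Let the ranks $1,\dots,N$ arrive at one hospital at independent exponential times of mean $1$, and let $V(y)$ be its window at time $y$. If $V(y)\ge w\ge1$, then no rank in $[w]$ has arrived. So
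\begin{equation}\label{eq:tail}
G_w(y):=\Pr[V(y)\ge w]\le e^{-wy}.
\end{equation}
It suffices to prove that for each fixed $x>0$,
\begin{equation}\label{eq:goal}
\E[V(xt/n)]/L\to\phi(x).
\end{equation}
Indeed, by~\eqref{eq:scale} the number of arrivals by time $xt/n$ is binomial with mean $(1+o(1))xt$. Fix $0<x_-<x<x_+$. By Chernoff's bound, w.o.p.\ the $\lfloor xt\rfloor$th arrival occurs between times $x_-t/n$ and $x_+t/n$. The window is monotone and at most $N$, so
\[
\E[V(x_+t/n)]-o(1)\le\Lambda(\lfloor xt\rfloor)\le\E[V(x_-t/n)]+o(1).
\]
The lemma then follows from~\eqref{eq:goal} by letting $x_\pm\to x$.

\paragraph{Case (i).}
A window $v\ge w$ falls below $w$ when a rank at most $\min(v,w+k)$ arrives. This happens at rate $w+\sum_{i=1}^k\mathbf 1[v\ge w+i]$. Thus $G_w'=-wG_w-\sum_{i=1}^kG_{w+i}$. Put $F_w(y)=e^{wy}G_w(y)$, which lies in $[0,1]$ by~\eqref{eq:tail}. For $1\le w\le N$,
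\[
F_w'(y)=-\sum_{i=1}^ke^{-iy}F_{w+i}(y),\qquad F_w(0)=1.
\]
These equations also hold if every $F_w$ is replaced by
\[
F(y)=\exp\Bigl(-\sum_{i=1}^k\frac{1-e^{-iy}}{i}\Bigr).
\]
So $D_w=|F_w-F|\le1$ satisfies $D_w(y)\le\int_0^y\sum_{i=1}^kD_{w+i}(z)\,dz$ for $w\le N$. Since $k=O(\ln n)$, for $w\le n/2$ we may iterate this inequality $r=\lfloor\sqrt n\rfloor$ times. We obtain $D_w(y)\le(ky)^r/r!$.

Now take $y=xt/n=\xi x/L$. Then $y\to0$ and $ky\to a\xi x$, so $D_w(y)\to0$ uniformly for $w\le n/2$. The sum in the definition of $F(y)$ is a Riemann sum that converges to $\Ein(a\xi x)$. By~\eqref{eq:tail}, the terms with $w>n/2$ contribute $o(1)$ to $\E[V(y)]=\sum_{w\ge1}e^{-wy}F_w(y)$. Hence
\[
\E[V(y)]\sim e^{-\Ein(a\xi x)}/y=\phi(x)L.
\]

\paragraph{Cases (ii) and (iii).}
Consider the same process with only the ranks $1,\dots,m$. Let $f_m(y)$ be the probability that rank $K$ has been accepted by time $y$. Put $f_m=f_m(\infty)$ for $m\ge1$, and $f_0=1$.

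For $1\le w<N$, we have $V(y)=w$ exactly when two things happen by time $y$. First, no rank in $[w]$ arrives. Second, the process restricted to the ranks above $w$ accepts $w+K$. These events are independent, so shifting the ranks by $w$ gives
\begin{equation}\label{eq:point}
\Pr[V(y)=w]=e^{-wy}f_{N-w}(y).
\end{equation}

We have $f_m=0$ for $1\le m<K$. For $m\ge K$, conditioning on the first arrival gives
\[
mf_m=\sum_{i=0}^{m-K}f_i.
\]
By induction $f_m\le1/K$ for all $m\ge1$. For rank $K$ to be accepted after time $y$, the window at time $y$ must be at least $K$. So the Markov property and~\eqref{eq:tail} give
\begin{equation}\label{eq:late}
0\le f_m-f_m(y)\le e^{-Ky}/K.
\end{equation}

The recurrence for $f_m$ is that of the proportion of permutations of $[m]$ with no cycle shorter than $K$. The estimate we need is of a known type~\cite{Granville,Petuchovas}, and we include the short proof. Let $C=1+\int_1^\infty|\omega'|$. We claim that
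\begin{equation}\label{eq:omega}
\Delta_m:=|Kf_m-\omega(m/K)|\le C/K\qquad(m\ge K).
\end{equation}
For $K\le m<2K$ we have $f_m=1/m$, so $\Delta_m=0$. For $m\ge2K$, the recurrence and~\eqref{eq:buchstab} read
\[
mKf_m=K+\sum_{i=K}^{m-K}Kf_i,\qquad m\,\omega(m/K)=K+\int_K^{m-K}\omega(z/K)\,dz.
\]
The integral differs from $\sum_{i=K}^{m-K}\omega(i/K)$ by at most $C$. By induction,
\[
m\Delta_m\le(m-2K+1)C/K+C\le mC/K,
\]
which proves~\eqref{eq:omega}.

Now take $y=xt/n$. In both cases $y\to0$ and $Ky\to\infty$. By~\eqref{eq:late}, \eqref{eq:omega} and the boundedness of $\omega'$, uniformly for $1\le w\le N-K$,
\[
Kf_{N-w}(y)=\omega(N/K)+o(1)+O(w/K).
\]
We insert this in~\eqref{eq:point}, multiply by $w$ and sum. The state $w=N$ contributes $Ne^{-Ny}$, which is negligible. We also have $\sum_wwe^{-wy}=O(y^{-2})$ and $\sum_ww^2e^{-wy}/K=O(1/(Ky^3))=o(y^{-2})$. Approximating the main sum by an integral yields
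\[
\E[V(y)]=\frac{\omega(N/K)}{Ky^2}\Bigl(\int_0^{(N-K)y}ze^{-z}\,dz+o(1)\Bigr).
\]

In case (ii), $(N-K)y\ge sy=\Omega(s/\sqrt{nL})\to\infty$, so the integral tends to $1$. Moreover $\omega(N/K)\sim\omega(n/k)$, because $N/K\sim n/k$ and $\omega$ is continuous and positive with a positive limit. Hence $\E[V(y)]\sim\omega(n/k)/(ky^2)=L/x^2$.

In case (iii), $K\sim n$, so $\omega(N/K)\to1$ and $b=o(\sqrt n)$. Thus $N-K=s+b-1\sim c\sqrt{nL}$, while $y=\theta x/\sqrt{nL}$. Therefore
\[
\E[V(y)]\sim\frac{L}{\theta^2x^2}\int_0^{c\theta x}ze^{-z}\,dz=\phi(x)L.
\]
This proves~\eqref{eq:goal} in all three cases.\qed

\end{document}
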